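# Exact Distinct Values Estimators Below the Coupon Collector Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a column is drawn from one of a known family of distributions $P_1,P_2,\dots$, where $P_D$ has $D$ distinct values and least probability $p_D$. Motwani and Vassilvitskii showed that on every $c$-regular family, $O(\log D/p_D)$ samples determine $D$ exactly, by sampling until every value has appeared. We determine how far the factor $\log D$ can be lowered by a favorable choice of family, for any fixed failure probability at most $1/2$. Every $c$-regular family requires $\Omega(\sqrt{\log\log D}/p_D)$ samples for infinitely many $D$, and we construct one on which this many suffice for all $D$. Among $c$-regular families within a constant factor of the Zipfian law of skew $\theta$, the best possible factor is $(\log D)^{1-\theta/2}$ for $\theta\le1$ and $\sqrt{\log D}$ for $\theta\ge1$. For $\theta>0$, the estimator attaining this bound returns the exact count while $D^{1-o(1)}$ values, in expectation, are still unseen.

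## 1 Introduction

Query optimizers need the number of distinct values in a column, and often must obtain it from a random sample. Without assumptions on the data this is expensive. Charikar, Chaudhuri, Motwani, and Narasayya [1] showed that constant ratio error requires a constant fraction of the table. Worst-case additive error is now well understood through the work of Valiant and Valiant [7] and Wu and Yang [10, 11], and Wang [9] settled the related testing problem. For the exact count, a table of $n$ rows requires $\Theta(n\log n)$ samples with replacement in the worst case [11], which is enough to see every row.

Motwani and Vassilvitskii [5] instead assumed that the column comes from a known family with one distribution for each value of $D$. They defined the $c$-regular families, which include the uniform and Zipfian ones. On each such family their Exact Count algorithm finds $D$ from $O(\log D/p_D)$ samples. The uniform case had been studied by Darling and Robbins [2].

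Exact Count also waits until it has seen every value. The evidence for its optimality in [5] is a lower bound of $\Omega(D\log D/\log\log D)$ for the uniform family. Neither that bound nor the worst-case bounds above say what is possible on other families. Since the family is known, the frequencies of the common values might reveal how many rare values remain.

### 1.1 Our Results

We show that this can happen, and we find the largest possible saving. Say that an estimator has *overhead* $\lambda(D)$ if, for every $D$, it returns $D$ within $\lambda(D)/p_D$ samples with probability at least $1-\delta$. Fix $\delta\in(0,1/2]$ and put $L=\ln(1/\delta)$.

| Class of $c$-regular families | Best overhead in the class |
|---|---|
| Within a factor $K>1$ of Zipfian, skew $0\le\theta\le1$ | $L^{\theta/2}(\ln D)^{1-\theta/2}$ |
| Within a factor $K>1$ of Zipfian, skew $\theta\ge1$ | $\sqrt{L\ln D}$ |
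| $p_D\ge D^{-O(1)}$ | $\sqrt{L\ln D}$ |
| All | $\sqrt{L\ln\ln D}$ |

Each row makes two claims, with constant factors depending only on $\theta$ and $K$.

- On **every** family in the class, every estimator has at least this overhead for infinitely many $D$. In the first three rows, every interval $[N,2N]$ with $N$ large contains such a $D$.
- **Some** family in the class, which may depend on $\delta$, has an estimator with at most this overhead for all large $D$.

Thus Exact Count has the optimal order on every nearly uniform regular family, with no $\log\log D$ gap. For positive skew, however, changing each Zipfian probability by at most one percent can save a power of $\log D$.

The square root has a simple heuristic explanation. In a sample of size $\lambda/p_D$, adding a new value takes about $\lambda$ expected occurrences away from the old ones. A value expected much less than $\ln D$ times is lost among many similar values. A value expected about $\ln D$ times can be singled out, but its count fluctuates by $\sqrt{\ln D}$. The change therefore becomes visible at $\lambda\approx\sqrt{\ln D}$.

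Several of our tools have precedents. Counting hidden points exactly from the visible ones is called rigidity in the theory of point processes, where it is proved using linear statistics of small variance [4, 6]. The binomial coupling in Lemma 5.1 is of the kind used by Peres and Sly [6]. Treating heavy and light values separately is standard for symmetric properties [8]. Lemma 5.4 sums disjoint stopping events under one measure, as in lower bounds for sequential tests going back to Farrell [3].

Sections 2 and 3 give the model and the known bound. Section 4 constructs the families and their estimator, Section 5 proves the lower bounds, and Section 6 discusses their scope.

## 2 Preliminaries

A *family* is a sequence $P_1,P_2,\dots$, where $P_D$ is a distribution on the ranks $1,\dots,D$ with
$$P_D(1)\ge\dots\ge P_D(D)=p_D>0.$$

**DEFINITION 2.1.** ([5]) *A family is* monotone *if $P_{D+1}(i)\le P_D(i)$ for all $i\le D$. It is* $c$-regular *if in addition $p_D\le c\,p_{D+1}$ for all $D$.*

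The index range is transposed in the displayed definition in [5]. We follow the meaning given in its text and proofs. We write *regular* for $c$-regular with some constant $c$. In a monotone family $p_D$ is nonincreasing, and
$$\sum_{i\le D}\bigl(P_D(i)-P_{D+1}(i)\bigr)=p_{D+1}.\tag{2.1}$$

The Zipfian distribution is $Z_{D,\theta}(i)=i^{-\theta}/\sum_{j\le D}j^{-\theta}$. A family is *$(\theta,K)$-Zipfian* if $1/K\le P_D(i)/Z_{D,\theta}(i)\le K$ for all $i\le D$.

The *profile* of a sample is the multiset of its nonzero counts. We write $\mathrm{TV}$ for total variation distance and $[x]_0^a=\min(a,\max(0,x))$. Throughout, $\delta\in(0,1/2]$ is fixed and $L=\ln(1/\delta)$. The meaning of "large" may depend on $\delta$, but the constant factors in our theorems do not.

## 3 Estimators

An estimator knows the family and draws independent samples from $P_D$, with $D$ unknown. The names of the values do not reveal their ranks, so it learns only which samples are equal. It may use randomness and may decide adaptively when to stop.

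**DEFINITION 3.1.** *An estimator has* overhead *$\lambda(\cdot)$ if, for every $D$, with probability at least $1-\delta$ under $P_D$ it outputs $D$ after at most $\lambda(D)/p_D$ samples.*

The known bound rests on a grouping argument. We will need it again, so we include the proof.

**LEMMA 3.1.** ([5]) *In a monotone family, if $t\le D$, there are disjoint sets of ranks $G_1,\dots,G_t$ with $P_D(G_j)\ge P_t(j)/2$.*

*Proof.* Fill the groups in order with consecutive ranks, closing $G_j$ once its mass reaches $P_t(j)/2$. Every rank placed in $G_j$ has mass at most $P_D(j)\le P_t(j)$. Either the first rank closes the group, or all its ranks have mass below $P_t(j)/2$. In both cases $P_D(G_j)\le P_t(j)$, so enough mass remains for the later groups. ∎

**THEOREM 3.1.** ([5]) *Every $c$-regular family has an estimator with overhead $O(c(\ln D+L))$.*

*Proof.* For $t=1,2,\dots$, enlarge the sample to size $\lceil2(3\ln(t+1)+L)/p_{t+1}\rceil$, and output $t$ if at most $t$ distinct values have appeared. This stops by $t=D$. Stopping at $t<D$ requires missing one of the $t+1$ groups from Lemma 3.1, which has probability at most $\delta/(t+1)^2$. These bounds sum to less than $\delta$. ∎

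## 4 Hourglass Algorithm

We arrange the weights of the values on a geometric staircase. As $D$ grows, certain values, called *markers*, descend from one stair to the next, at most three at a time. The number of markers that have finished gives $D$ roughly. The positions of those still in transit give it exactly.

### 4.1 Construction

Fix $\rho\in(1,2]$ and $\beta\in(0,1]$. Put $b_k=\rho^{-k}$ and $\epsilon=(1-1/\rho)/3$, so that $b_{k+1}=(1-3\epsilon)b_k$.

Partition the positive integers into consecutive blocks $B_0,B_1,\dots$ of sizes $m_0,m_1,\dots$, with $m_0\ge1$. Finitely many blocks may be empty. Assume that for all large $j$ and all $k\ge j$,
$$\ln^2j\le m_j\le m_k\le2\rho^{(k-j)/\beta}m_j.\tag{4.1}$$
Let $D_k=m_0+\dots+m_k$, and give each $i\in B_k$ the *initial weight* $u_i=b_k$. For large $k$ define
$$\ell_k=\Bigl\lceil\sqrt{(\ln m_k)/L}\,\Bigr\rceil,\qquad d_k=\bigl\lfloor\log_\rho(\ell_k^\beta/8)\bigr\rfloor,\qquad J_k=k-d_k.$$

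By (4.1), $\ell_k$ is eventually nondecreasing and tends to infinity. Also $\ell_{k+2}/\ell_k\to1$ and $\ell_k=O(\sqrt k)$. Hence we can choose $k_0$ so that the following hold for all $k\ge k_0-1$:

- $\ell_k\le\ell_{k+1}$ and $d_{k+2}\le d_k+1$;
- $2\le d_k<m_k$, $\;2\ell_k\le m_{k-1}$, $\;\ln m_k\ge L$, and $m_k=\max_{j\le k}m_j$;
- $J_k\ge1$, and (4.1) applies with $j=J_k$.

In this range $J_{k+1}-J_k\in\{0,1\}$, and $J_k$ takes each value at most twice.

Let $a_0=\min B_{k_0}$, and put $a_{t+1}=a_t+\ell_k$ when $a_t\in B_k$. Define the *clock* $\tau$ by $\tau(a_t)=t$, interpolating linearly, with $\tau(D)=0$ for $D\le a_0$.

For each $t\ge1$ with $a_t\in B_k$, choose an element of $B_{J_k}$ to be *marker $t$*. The markers can be chosen distinct, because the number of $a_t$ in $B_k$ is at most
$$2m_k/\ell_k\le4\rho^{d_k/\beta}m_{J_k}/\ell_k\le m_{J_k}/2.$$
For $i\le D$ define
$$w_D(i)=\begin{cases}u_i\bigl(1-\epsilon\,[\tau(D)-t+1]_0^3\bigr)&\text{if $i$ is marker $t$,}\\ u_i&\text{otherwise.}\end{cases}$$
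Let $W_D=\sum_{i\le D}w_D(i)$, and let $P_D$ be the vector $w_D/W_D$ sorted in decreasing order.

We always have $u_i/\rho\le w_D(i)\le u_i$. Marker $t$ is *in transit* if $t-1<\tau(D)<t+2$. At most three markers are in transit, and every other element has weight exactly $b_j$ for some $j$.

**LEMMA 4.1.** *The family is regular, $W_D$ is nondecreasing, and $p_D=u_D/W_D$. The numbers $T_k=1/p_{D_k}$ satisfy $\rho\le T_{k+1}/T_k=O(1)$ for $k\ge k_0$.*

*Proof.* Let $a_t\in B_k$. Marker $t$ lies in a block of index at most $k-2$, and it has lost weight only if $D>a_{t-1}>D_{k-2}$. It is therefore present before it moves, and afterwards its weight is at least $b_{k-1}\ge u_D$. So element $D$ has weight $u_D$ and is a lightest element at time $D$.

Consider a step from $D\ge a_0$ to $D+1\in B_k$, with $a_t\le D<a_{t+1}$. Only markers $t-1,t,t+1$ can move. Since $2\ell_k\le m_{k-1}$, the times $a_{t-1}$ (if defined) and $a_t$ lie in $B_{k-1}\cup B_k$. The clock thus advances by at most $1/\ell_{k-1}$, and each moving marker has initial weight at most
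$$\rho^{d_{k-1}}b_{k-1}\le\ell_{k-1}b_{k-1}/8.$$
The total weight lost is at most $3\epsilon b_{k-1}/8\le b_k=u_{D+1}$. No weight is lost before $a_0$. Hence, for all $D$,
$$W_D\le W_{D+1}\le W_D+u_{D+1}.$$

It follows that no old element gains probability. This remains true after sorting, because the new element is a lightest one. The ratio $p_D/p_{D+1}\le2u_D/u_{D+1}$ is bounded, so the family is regular.

Finally, $T_k=\rho^kW_{D_k}$, while $W_{D_k}\ge m_kb_k$ and $W_{D_{k+1}}-W_{D_k}\le m_{k+1}b_{k+1}$. The last claim now follows from (4.1). ∎

To read the clock we use
$$\Psi_J(x)=\sum_{j=0}^J\Bigl[\,2+\frac{x/b_j-1}{\epsilon}\Bigr]_0^1,\qquad C_J=1+\sum_{j=0}^JD_j.$$
The $j$th term of $\Psi_J$ rises from 0 to 1 on the middle third of $[b_{j+1},b_j]$. Consequently:

- $\Psi_J$ vanishes on $[0,(1+\epsilon)b_{J+1}]$;
- it is constant on each interval $[(1-\epsilon)b_j,(1+\epsilon)b_j]$;
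- it is $(1/\epsilon)$-Lipschitz as a function of $\ln x$.

In the algorithm, $A$ is a large constant depending only on $\rho$ and $m_0$. The starting index $k_1\ge k_0+2$ is large and may depend on $\delta$. Each draw uses fresh samples.

> **Algorithm 1** Hourglass Algorithm
>
> 1. For $k=k_1,k_1+1,\dots$, draw $\lceil AT_k\rceil$ samples. Leave the loop at the first $k$ for which they contain at most $D_{k-1}$ distinct values.
> 2. If $k=k_1$, draw $\lceil T_k\ln(2D_k/\delta)\rceil$ samples and output their number of distinct values.
> 3. Otherwise put $J=J_k$ and draw $r=\lceil AT_k\rho^{-d_k}\ln m_k\rceil$ samples. From their counts $X_i$ compute $S=\sum_i\Psi_J(X_i/\max_jX_j)$.
> 4. Output the integer $\widehat D\in(D_{k-2},D_k]$ for which $C_J-\tau(\widehat D)$ is closest to $S$.

Since $\Psi_J(0)=0$, the statistic $S$ depends only on the profile.

### 4.2 Analysis

We first show that Step 1 locates $D$ to within two blocks.

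**LEMMA 4.2.** *With probability at least $1-\delta/2$, Step 1 ends with $D<D_k$. If it ends with $k>k_1$, then $D>D_{k-2}$.*

*Proof.* The second claim holds because stage $k-1$ saw more than $D_{k-2}$ values.

For the first, consider a stage with $D_k\le D$ and apply Lemma 3.1 with $t=D_k$. Stopping at this stage requires missing at least $m_k$ groups. Put $x_i=\exp(-AT_kP_{D_k}(i)/2)$. Any given set $I$ of groups is missed with probability at most $\prod_{i\in I}x_i$. An element of $B_{k-s}$ has weight at least $\rho^{s-1}b_k$, so for large $A$,
$$\sum_ix_i\le m_k\sum_{s\ge0}\exp(-A\rho^{s-1}/2)\le m_k/e^2.$$
The stage therefore stops with probability at most $(\sum_ix_i)^{m_k}/m_k!\le e^{-m_k}$. Since $m_k\ge\ln^2k$, the sum over $k\ge k_1$ is at most $\delta/2$ for large $k_1$. ∎

**LEMMA 4.3.** *If $k>k_1$ and $D_{k-2}<D<D_k$, then Steps 3 and 4 output $D$ with probability at least $1-\delta/2$.*

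*Proof.* Write $w_i=w_D(i)$ and $\Psi=\Psi_J$. We first evaluate the statistic at the true weights.

Since $J\le k-2$, we have $\sum_{i\le D}\Psi(u_i)=\sum_{j\le J}D_j$. A marker with $t<\tau(D)$ has $a_t<D_k$, so it comes from a block of index at most $J$. Its descent has lowered its value of $\Psi$ by $[\tau(D)-t]_0^1$. The other markers have not changed their values of $\Psi$. As $\tau(D)\ge1$, these losses sum to $\tau(D)-1$, and
$$\sum_{i\le D}\Psi(w_i)=C_J-\tau(D).\tag{4.2}$$
Consecutive candidates in Step 4 have clock values at least $1/\ell_k$ apart. It suffices to show that $S$ differs from (4.2) by less than $1/(2\ell_k)$.

Put $\nu=r/W_D$ and $Y_i=X_i/\nu$. Then $\mathbb EY_i=w_i$, and $W_D\le W_{D_k}$ gives $\nu b_J\ge A\ln m_k$. For $y\ge w_i$ and $0<z\le1$, Bernstein's inequality gives
$$\Pr[\,|Y_i-w_i|>zy\,]\le2\exp(-z^2\nu y/3).$$
With $\gamma=\epsilon/(20\ell_k)$, consider two events.

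- $\mathcal E_1$: every $i\le D$ has $|Y_i-w_i|\le(\epsilon/4)\max(w_i,b_{J+1})$.
- $\mathcal E_2$: every element of $B_0$ and every marker in transit has $|Y_i-w_i|\le\gamma w_i$.

Blocks $J,\dots,k$ contain at most $(d_k+1)m_k\le m_k^2$ elements. Elements of $B_{J-s}$ have weight at least $\rho^sb_{J+1}$. For $A\ge144\rho/\epsilon^2$ and large $k_1$, we obtain
$$\Pr[\neg\mathcal E_1]\le2m_k^{-1}+2\sum_{s\ge1}m_k^{1-3\rho^s}\le\delta/4.$$

A marker in transit has $a_{t-1}<D$, hence $a_t\le D_{k+1}$, and its weight is at least $b_{J+2}\ge b_J/4$. Using $\ell_k^2\le4(\ln m_k)/L$ and $\delta\le1/2$, for large $A$ we obtain
$$\Pr[\neg\mathcal E_2]\le2(m_0+3)\,\delta^{A\epsilon^2/19200}\le\delta/4.$$

Suppose both events hold. Elements of $B_0$ have weight 1, and all others have $Y_i\le(1+\epsilon/4)b_1<1-\gamma$. Thus $|\max_jY_j-1|\le\gamma$.

Put $\hat w_i=X_i/\max_jX_j$. An element not in transit with weight $b_j$, $j\le J+1$, has $|\hat w_i-b_j|\le\epsilon b_j$. A lighter element not in transit has $\hat w_i\le(1+\epsilon)b_{J+1}$. In both cases $\Psi(\hat w_i)=\Psi(w_i)$ exactly. Each marker in transit has
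$$|\ln(\hat w_i/w_i)|\le\ln\frac{1+\gamma}{1-\gamma}\le3\gamma.$$
The total error in $S$ is therefore at most $9\gamma/\epsilon<1/(2\ell_k)$. ∎

**THEOREM 4.1.** *On the family of Section 4.1, Algorithm 1 has an overhead satisfying*
$$\lambda(D)=O\bigl(L^{\beta/2}(\ln m_\kappa)^{1-\beta/2}\bigr)$$
*for $D\in B_\kappa$ and large $\kappa$. The constant depends only on $\rho$, $\beta$ and $m_0$.*

*Proof.* If Step 2 is reached with $D<D_k$, it misses a value with probability at most $\delta/2$. Together with Lemmas 4.2 and 4.3, this proves correctness for every $D$.

For $\kappa>k_1$, the event in Lemma 4.2 gives $k\in\{\kappa,\kappa+1\}$. By Lemma 4.1, Step 1 then uses $O(T_k)=O(1/p_D)$ samples. The bound for Step 3 follows from $\rho^{-d_k}\le16(L/\ln m_k)^{\beta/2}$ and $\ln m_k\sim\ln m_\kappa$. ∎

**COROLLARY 4.1.** *Some regular family has an estimator with overhead $O(\sqrt{L\ln\ln D})$ for all large $D$.*

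*Proof.* Take $\rho=2$, $\beta=1$ and $m_k=\lceil\ln^2(k+2)\rceil$. For $D\in B_\kappa$ we have $\kappa<D$, so $\ln m_\kappa=O(\ln\ln D)$. ∎

**COROLLARY 4.2.** *Let $\theta\ge0$, $K>1$ and $\beta=\min(\theta,1)$. Some regular $(\theta,K)$-Zipfian family has an estimator with overhead $O_{\theta,K}(L^{\beta/2}(\ln D)^{1-\beta/2})$ for all large $D$.*

*Proof.* For $\theta=0$, apply Theorem 3.1 to the uniform family. Otherwise take $\rho=\min(2,\sqrt K)$ and $B_k=\{i:\rho^k\le i^\theta<\rho^{k+1}\}$. Then $m_k\sim(\rho^{1/\theta}-1)\rho^{k/\theta}$, so (4.1) holds and $\ln m_\kappa\sim\ln D$. Each $w_D(i)$ is within a factor $\rho$ of $i^{-\theta}$. Each normalized weight is thus within a factor $\rho^2\le K$ of $Z_{D,\theta}(i)$, and sorting preserves these bounds. ∎

The case $\theta=1$ also gives the upper bound for the class $p_D\ge D^{-O(1)}$. For $\theta>0$ the overhead is $o(\ln D)$, and the lighter half of the values have probability $O(p_D)$ each. The expected number of values absent from the first $\lambda(D)/p_D$ samples is therefore $D^{1-o(1)}$.

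## 5 Lower Bounds

Fix any monotone family and any estimator with overhead $\lambda(\cdot)$. A particular pair $P_D,P_{D+1}$ may be easy to distinguish, so we average over many consecutive pairs. We show that changes to light values are hidden, and that the heavy values cannot supply a visible change at every step.

Given $r>0$, put $\mu_D(i)=rP_D(i)$. In a sample of size $\mathrm{Poisson}(r)$, the counts are independent Poisson variables with these means. Let $Q_D$ be the law of their profile.

### 5.1 Analysis

**LEMMA 5.1.** *Let $0\le t_0\le t_1$. Consider finitely many independent Poisson variables, $g$ of which have means in $[\max(1,t_1),h]$. Changing the mean of one other variable from $t_0$ to $t_1$ changes the law of the profile by at most $\sqrt2\,(t_1-t_0)e^h/\sqrt g$ in total variation.*

*Proof.* Let $R_k$ be the law of the profile when the changing variable is fixed at $k$, and let $\pi_t(k)=e^{-t}t^k/k!$. At mean $t$ the law is $\sum_k\pi_t(k)R_k$. Its derivative in $t$ is $\sum_k\pi_t(k)(R_{k+1}-R_k)$.

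Fix $t\in(t_0,t_1)$ and $k\ge0$. Each of the $g$ variables takes each of the values $k$ and $k+1$ with probability at least
$$q=e^{-h}\pi_t(k)/(k+1).$$
We may therefore generate it as follows. With probability $2q$ it is *free* and is uniform on $\{k,k+1\}$. Otherwise it is drawn from a residual distribution.

Condition on the set of free variables, of size $F$, and on the values of all the others. The conditional profiles under $R_k$ and $R_{k+1}$ are the same function of $Y$ and of $Y+1$, respectively, where $Y\sim\mathrm{Bin}(F,1/2)$. Now
$$\mathrm{TV}(Y,Y+1)=\max_y\Pr[Y=y]\le(F+1)^{-1/2}.$$
Since $F\sim\mathrm{Bin}(g,2q)$, we have $\mathbb E[1/(F+1)]\le1/(2qg)$. Thus $\mathrm{TV}(R_k,R_{k+1})\le(2qg)^{-1/2}$. By Cauchy–Schwarz,
$$\begin{aligned}\sum_k\pi_t(k)\,\mathrm{TV}(R_k,R_{k+1})&\le\frac{e^{h/2}}{\sqrt{2g}}\sum_k\sqrt{(k+1)\pi_t(k)}\\&\le\frac{e^{h/2}}{\sqrt{2g}}\Bigl(\sum_k2^k\pi_t(k)\Bigr)^{1/2}\Bigl(\sum_k\frac{k+1}{2^k}\Bigr)^{1/2}\le\frac{\sqrt2\,e^h}{\sqrt g}.\end{aligned}$$
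Integrating over $t$ finishes the proof. ∎

Let $f(x)=\sqrt{1-e^{-x^2}}$ for $x\ge0$. With $v=x^2$ we have $f'(x)^2=e^{-v}v/(e^v-1)$, which decreases from 1. So $f$ is increasing, concave and 1-Lipschitz.

**LEMMA 5.2.** *Suppose $s+g\le D$ and $\mu_D(i)\in[1,h]$ for $s<i\le s+g$. Then*
$$\mathrm{TV}(Q_D,Q_{D+1})\le f(H_D)+\frac{3he^h}{\sqrt g},\qquad H_D^2=\sum_{i\le s+g}\Bigl(\sqrt{\mu_D(i)}-\sqrt{\mu_{D+1}(i)}\Bigr)^2.$$

*Proof.* First change the means of the ranks beyond $s+g$, one at a time, including rank $D+1$, whose mean starts at 0. All these means stay at most $\mu_D(s+g)$. By (2.1), their changes total at most $2rp_{D+1}\le2h$. Lemma 5.1, applied with ranks $s+1,\dots,s+g$, bounds the total effect by $3he^h/\sqrt g$.

Then change the first $s+g$ means together. The Hellinger affinity of the two count vectors is $e^{-H_D^2/2}$, so their total variation distance is at most $f(H_D)$. ∎

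Monotonicity makes the movements of the heavy ranks telescope over an interval. This gives the inequality behind all of our lower bounds.

**LEMMA 5.3.** *Let $N,m$ be positive integers, $h=(\ln m)/8$, $g=\lceil\sqrt m\,\rceil$, and $r\ge1/p_{N+m}$. Let $s$ be the number of ranks with $\mu_N(i)>h$, and suppose $s+g\le N$. Define*
$$V=\sum_{i\le s}\Bigl(\sqrt{\mu_N(i)}-\sqrt{\mu_{N+m}(i)}\Bigr),\qquad G=\{D\in[N,N+m]:\lambda(D)/p_D\le r/2\}.$$
*Then:*

1. *$(1-\delta)|G|/m\le f(V/m)+o(1)$ as $m\to\infty$, uniformly in everything else.*
2. *If $|G|=m+1$ and $m$ is large in terms of $\delta$, then $V/m\ge\sqrt L/2$.*
3. *$V/m\le rp_N/\sqrt h$.*

*Proof.* Given the profile, the equality pattern of a sample is uniform among the patterns with that profile, whatever $D$ is. We can therefore simulate the estimator from the profile, giving up if the samples run out. By Chebyshev's inequality, fewer than $r/2$ samples are available with probability at most $4/r$. Since $r\ge1/p_{N+m}\ge m$, the simulation succeeds with probability at least $1-\delta-4/m$ for each $D\in G$. Summing over $G$,
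$$(1-\delta-4/m)|G|\le\sum_\phi\max_{N\le D\le N+m}Q_D(\phi)\le1+\sum_{D=N}^{N+m-1}\mathrm{TV}(Q_D,Q_{D+1}),\tag{5.1}$$
where $\phi$ ranges over profiles. The last step uses $\max_DQ_D\le Q_N+\sum_D(Q_{D+1}-Q_D)^+$.

Ranks $s+1,\dots,s+g$ have means in $[1,h]$ throughout the interval, so Lemma 5.2 applies at every step. Bounding each $H_D$ by the corresponding $\ell_1$ norm and using monotonicity gives $\sum_DH_D\le V+g\sqrt h$. By the properties of $f$, the average distance in (5.1) is at most
$$f(V/m)+g\sqrt h/m+3he^h/\sqrt g=f(V/m)+o(1).$$
This proves part 1.

For part 2, note that $\delta(2-\delta)<\delta^{1/4}$ on $(0,1/2]$. Hence $f(\sqrt L/2)=\sqrt{1-\delta^{1/4}}<1-\delta$, and part 1 gives the claim.

For part 3, the $i$th term of $V$ is at most $(\mu_N(i)-\mu_{N+m}(i))/\sqrt h$. By (2.1), the numerators sum to at most $mrp_N$. ∎

### 5.2 Zipfian Distributions

**THEOREM 5.1.** *Let $\theta\ge0$ and $\beta=\min(\theta,1)$. On every monotone $(\theta,K)$-Zipfian family, every estimator satisfies, for all large $N$,*
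$$\max_{N\le D\le2N}\lambda(D)=\Omega_{\theta,K}\bigl(L^{\beta/2}(\ln N)^{1-\beta/2}\bigr).$$
*Moreover, for any threshold $\lambda_*=o((\ln N)^{1-\beta/2})$, only $o(N)$ integers $D\in[N,2N]$ have $\lambda(D)\le\lambda_*$.*

*Proof.* Given a threshold $\lambda_*\ge1$, use Lemma 5.3 with $m=N$ and $r=2\lambda_*/p_{2N}$. Every $D\in[N,2N]$ with $\lambda(D)\le\lambda_*$ belongs to $G$. The Zipfian normalizing sum at most doubles from $N$ to $2N$, so
$$\mu_N(i)\le M(N/i)^\theta,\qquad M=2^{\theta+2}K^2\lambda_*.$$
Assume $2^\theta M\le h$. Then $s\le N/2$, and the lemma applies for large $N$.

If $\theta=0$, then $s=0$ and $V=0$. If $\theta\ge1$, part 3 gives $V/N\le M/\sqrt h$. If $0<\theta<1$, then $s\le N(M/h)^{1/\theta}$, and
$$V\le\sum_{i\le s}\sqrt M\,(N/i)^{\theta/2}\le2\sqrt M\,N^{\theta/2}s^{1-\theta/2}\le2N\sqrt h\,(M/h)^{1/\theta}.$$
For every $\theta>0$ we thus have
$$V/N\le2\bigl(M/h^{1-\beta/2}\bigr)^{1/\beta}.$$

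Choose $\lambda_*$ so that $M=L^{\beta/2}h^{1-\beta/2}/5$. For large $N$ this satisfies $\lambda_*\ge1$ and $2^\theta M\le h$, and it gives $V/N\le2\sqrt L/5$. By part 2, some $D\in[N,2N]$ has $\lambda(D)>\lambda_*$.

For the second claim we may assume $\lambda_*\ge1$. The same bounds give $V/N\to0$, and part 1 gives $|G|=o(N)$. ∎

### 5.3 General Families

A general family faces two obstacles. The first arises when $p_D$ stays nearly constant over a long stretch.

**COROLLARY 5.1.** *Let $m$ be large in terms of $\delta$. If $p_{a+2m}\ge p_a/2$, then $\lambda(D)>\sqrt{L\ln m}/25$ for some $D\in[a,a+2m]$.*

*Proof.* Put $\lambda_*=\sqrt{L\ln m}/25$, $N=a+m$ and $r=2\lambda_*/p_{N+m}$. For large $m$,
$$\mu_N(a)\le rp_a\le4\lambda_*\le h.$$
So $s<a$ and Lemma 5.3 applies. Part 3 gives $V/m\le4\lambda_*/\sqrt h<\sqrt L/2$. By part 2, some $D\in[N,N+m]$ lies outside $G$, and it has $\lambda(D)>\lambda_*$. ∎

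**THEOREM 5.2.** *On every monotone family with $p_D\ge D^{-O(1)}$, for every estimator and all large $N$, some $D\in[N,2N]$ has $\lambda(D)\ge\sqrt{L\ln D}/40$.*

*Proof.* Let $m=\lfloor\sqrt N\rfloor$. The range $[N,2N]$ contains $\Omega(\sqrt N)$ abutting intervals of length $2m$. If $p_D$ halved on each, we would have $p_{2N}\le2^{-\Omega(\sqrt N)}$. So Corollary 5.1 applies to one of them, and $25\sqrt2<40$. ∎

The second obstacle arises when $p_D$ halves often. The estimator then has many opportunities to stop too early.

**LEMMA 5.4.** *Let $m\ge4$ and $N\ge2$. Suppose $p_{a+m}\le p_a/2$ whenever $a+m\le N$, and $\lambda(D)\le\lambda_*$ for all $D<N$. Then $\ln(N-1)\le20\lambda_*m^4+2$.*

*Proof.* Fix $D<N$ and write $p=p_{D+1}$. Since $P_N(i)\le p_i$, for each integer $s\ge0$ we have
$$\sum_{D+sm<i\le N}P_N(i)\le2^{1-s}mp.\tag{5.2}$$
For $i\le D$ put $\Delta_i=P_D(i)-P_N(i)\ge0$, and let $\Delta=\sum_{i\le D}\Delta_i=\sum_{i>D}P_N(i)$. Monotonicity, (2.1) and (5.2) give $p\le\Delta\le2mp$.

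Taking $s=m$ in (5.2) shows that the ranks beyond $D+m^2$ carry mass at most $p/2$ under $P_N$. So the ranks in $(D,D+m^2]$ carry at least $p/2$. Since $P_N$ is sorted, $P_N(i)\ge p/(2m^2)$ for all $i\le D$. Using $\ln x\le x-1$, the relative entropy satisfies
$$\mathrm{KL}(P_D\|P_N)\le\Delta+\sum_{i\le D}\frac{\Delta_i^2}{P_N(i)}\le2mp+\frac{2m^2}{p}(2mp)^2\le10m^4p.$$

Let $E_D$ be the event that the estimator outputs $D$ within $\lambda_*/p_D$ samples. It has probability at least $1/2$ under $P_D$. Let $q_D$ be its probability under $P_N$. Data processing for the first $\lfloor\lambda_*/p_D\rfloor$ samples gives
$$\tfrac12\ln(1/q_D)-\ln2\le10\lambda_*m^4.$$
Thus $q_D\ge\exp(-20\lambda_*m^4-2)$. The events $E_1,\dots,E_{N-1}$ are disjoint, so $\sum_Dq_D\le1$, which proves the lemma. ∎

No family avoids both obstacles.

**THEOREM 5.3.** *On every monotone family, every estimator satisfies*
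$$\limsup_{D\to\infty}\frac{\lambda(D)}{\sqrt{L\ln\ln D}}\ge\frac1{60}.$$

*Proof.* Otherwise, for all large $N$, every $D\le N$ has $\lambda(D)\le\lambda_*$, where $\lambda_*=\sqrt{L\ln\ln N}/60$. Put $m=\lceil(\ln N)^{1/5}\rceil$. Since $25\sqrt5<60$, we have $\sqrt{L\ln m}/25>\lambda_*$. Corollary 5.1 then forces $p_{a+2m}<p_a/2$ whenever $a+2m\le N$. Lemma 5.4, applied with $2m$, gives
$$\ln(N-1)\le20\lambda_*(2m)^4+2=(\ln N)^{4/5+o(1)},$$
which is false for large $N$. ∎

## 6 Discussion

Corollaries 4.1 and 4.2 and Theorems 5.1–5.3 establish both claims for every row of the table in Section 1.1. We have not determined the leading constants.

The families of Section 4 are designed for the purpose, and the estimator must know them exactly. They give no improvement for the Zipfian family itself, and none is possible there. For that family $P_{D+1}(i)=(1-p_{D+1})P_D(i)$. Taking $M=2^{-\theta}h$ in the proof of Theorem 5.1 gives $H_D^2\le rp_{D+1}^2\le h/N$. Lemma 5.2 and (5.1) then force overhead $\Omega_\theta(\log N)$ on all but $o(N)$ integers in $[N,2N]$. Similarly, Lemma 5.4 forces overhead $\Omega_m(\log D)$ infinitely often on every monotone family whose least probability halves every $m$ steps, for fixed $m$.

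The cost of exact counting therefore depends on which old values give up mass to a new one, as well as on the shape of the distribution. For a power law of skew at least 1, taking the mass proportionally costs a factor $\log D$. Taking it from three suitable values at a time costs $\sqrt{\log D}$, and no monotone rule does better.
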